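# Online Linear Programming with Unobserved Constraints: Bounded Violation and Unknown Feedback Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear programming with unobserved constraints (LPUC). In each round a learner picks a point from a changing convex set in $\mathbb R^d$. For each of $m$ unknown linear constraints, it then sees a noisy monotone function $f$ of the signed violation. For known $f$, Yang, Mannor and Xu bounded both the absolute regret and the constraint violation by $O(\sqrt T\log T)$. We assume bounded noise, known positive upper and lower bounds on the slope of $f$, and a point with slack $\gamma$ in every decision set. Neither the point nor $\gamma$ is known. With high probability, our algorithm has violation $\tilde O(md^2/\gamma)$, *independent of $T$*. Its regret is $\tilde O(d\sqrt T/\gamma)$ when $f$ is known and $\tilde O(d\sqrt{mT}/\gamma)$ when *$f$ is unknown*. Lower bounds show that the first two rates are optimal up to logarithms and that an unknown $f$ forces the factor $\sqrt m$ on long horizons. The guarantees are statistical: the algorithm solves non-convex programs.

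**Keywords:** Online Learning, Linear Programming, Safe Bandits, Single-Index Models

## 1. Introduction

This paper asks how much infeasibility a learner must accept in order to solve a linear program by trial and error, and how well it must understand its own measurements. Consider routing traffic through a network with unknown link capacities. The operator sees delays, which grow with the load, but seldom knows the curve that turns load into delay. The operator would also like overloads to stop altogether after a learning period.

Yang, Mannor and Xu (n.d.) introduced LPUC to model such problems. Their main result, Theorem 2, gives regret $O(d\sqrt T\log T)$ and violation $O(md\sqrt T\log T)$ for a known feedback function $f$. Later work on safe linear bandits mostly treats linear feedback. Without a known safe action, Gangrade et al. (2024a) bound the one-sided regret and the largest per-round violation, summed over time, by $\tilde O(d\sqrt T)$. Gangrade and Saligrama (2025) obtain $\tilde O(d^{3/2}\sqrt T)$ efficiently. Zero violation is possible when a safe action is supplied (Amani et al., 2019; Pacchiano et al., 2024; Hutchinson et al., 2024). On a *fixed* decision set, strict feasibility can be tested with $\tilde O(d^2/\gamma^2)$ samples (Gangrade et al., 2024b), and Stradi et al. (2024) obtain constant violation in tabular Markov decision processes by first finding a safe policy. Such an initial search does not suffice in LPUC, where the decision sets change and need not share a feasible point. Unknown link functions have been studied in unconstrained bandits with stochastic contexts (Kang et al., 2026; Dey et al., 2026; Arya and Ong, 2026). We know of no earlier $\sqrt T$ guarantee for unknown constraints observed through an unknown function.

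We develop one algorithm, LPUC-PR (probe and retreat), for arbitrary decision sets. Under the assumptions of Section 2, its guarantees are as follows.

| | $f$ | Regret | Violation |
|---|---|---|---|
| Yang et al. | known | $O(d\sqrt T\log T)$ | $O(md\sqrt T\log T)$ |
| Theorem 1 | known | $O(d\sqrt T\log T/\gamma)$ | $\tilde O(md^2/\gamma)$, free of $T$ |
| Theorem 2 | unknown | $\tilde O(d\sqrt{mT}/\gamma)$ | $\tilde O(md^2/\gamma)$, free of $T$ |

Theorem 2 is the main result. Although $f$ is nonparametric, the regret keeps the parametric rate $\sqrt T$. The reason is that feasibility depends only on signs, so it is enough to know each slack up to a constant *factor*. We show that, at this accuracy, the unknown function costs only a polylogarithmic number of extra dimensions. Theorem 3 gives lower bounds.

**Notations:** We write $[z]_+=\max\{0,z\}$, $[m]=\{1,\dots,m\}$ and $\|\mathbf w\|_V^2=\langle \mathbf w,V\mathbf w\rangle$. The letter $C$ denotes absolute constants, which may change from line to line. In informal statements, $\tilde O$ hides logarithmic factors, and both $O$ and $\tilde O$ hide the bounds in Assumptions 1–3.

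## 2. Problem Setting

In round $t$ the learner is shown a compact convex set $\mathcal S_t\subset\mathbb R^d$, which may depend on the past. It faces the program

$$\min\ \mathbf c^\top\mathbf x\quad\text{s.t.}\quad \mathbf a_i^\top\mathbf x\le b_i\ \ (i\in[m]),\qquad \mathbf x\in\mathcal S_t, \tag{1}$$

with optimal solution $\mathbf x^*(t)$. The cost $\mathbf c$ is known and the vectors $\boldsymbol\theta_i=(\mathbf a_i,b_i)$ are not. Put $\mathbf y=(\mathbf x,-1)$ and $z_i(\mathbf x)=\boldsymbol\theta_i^\top\mathbf y$. After playing $\mathbf x(t)\in\mathcal S_t$, the learner observes

$$r_i(t)=f\big(z_i(\mathbf x(t))\big)+\xi_i(t),\qquad i\in[m].$$

We make four assumptions.

1. We have $\|\mathbf x\|_2\le L$ on every $\mathcal S_t$, and $\|\boldsymbol\theta_i\|_2\le W$. Hence $|z_i|\le Z:=W\sqrt{L^2+1}$. We let $D\le 2L\|\mathbf c\|_2$ bound the range of $\mathbf c^\top\mathbf x$ on each $\mathcal S_t$.

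2. We have $f(0)=0$, and all difference quotients of $f$ lie in $[c_f,l_f]$, with $c_f>0$, on an interval containing $0$ and all values of the $z_i$. We extend $f$ linearly outside this interval, so that the bounds hold on $\mathbb R$. "Known $f$" refers to this extension.

3. We have $|\xi_i(t)|\le R$, and $\xi_i(t)$ has mean zero given the past, $\mathcal S_t$ and $\mathbf x(t)$. The entries of $\boldsymbol\xi(t)$ may be dependent.

4. For some $\gamma>0$, every $\mathcal S_t$ contains a point with $z_i\le-\gamma$ for all $i$.

These follow the assumptions of Yang et al. Assumption 4 is their regularity condition with its margin named, uniformly over the rounds. We do not need their conditions that $f$ be differentiable and that every $\mathcal S_t$ contain a fixed cube. The learner knows $L,W,c_f,l_f,R$. It does not know $T$, $\gamma$ or any feasible point. We write $\kappa=l_f/c_f$ and $\bar R=R/c_f$.

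We keep their two performance measures:

$$\mathrm{Regret}(T)=\sum_{t=1}^T\big|\mathbf c^\top\mathbf x(t)-\mathbf c^\top\mathbf x^*(t)\big|,\qquad \mathrm{Violation}(T)=\sum_{i=1}^m\sum_{t=1}^T[z_i(\mathbf x(t))]_+ .$$

We also consider the weaker *single-reading* feedback, in which the learner names one index $i$ along with $\mathbf x(t)$ and sees only $r_i(t)$.

## 3. Algorithms

Algorithm 1 maintains a confidence set for one constraint $\boldsymbol\theta$. For unknown $f$, it rewrites the nonlinear relation $u=f(\boldsymbol\theta^\top\mathbf y)$ as

$$\boldsymbol\theta^\top\mathbf y-\int_0^u g=0,\qquad g=(f^{-1})',$$

which is linear in the pair $\mathbf w=(\boldsymbol\theta,g)$. The true level $u$ is not observed, so the algorithm uses its own prediction of it.

The algorithm runs in epochs of lengths $N=N_0,N_0^2,N_0^4,\dots$, where $N_0=\lceil3(1+l_fZ/R)^2\rceil$. We describe an epoch of length $N$.

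*Unknown $f$.* Let $\varepsilon=R/\sqrt N$, $J=\lceil\log_2N\rceil$ and $U=2^J\varepsilon$, so that $U\ge l_fZ$. Divide $[-U,U]$ into the cells $[0,\varepsilon]$ and $[2^{j-1}\varepsilon,2^j\varepsilon]$, $j\in[J]$, and their mirror images. There are $K=2(J+1)\le7\log N$ cells $I$. Let $\mathcal H=\mathbb R^{d+1}\oplus L^2[-U,U]$, with norm

$$\|(\boldsymbol\theta,g)\|^2=\frac{\|\boldsymbol\theta\|_2^2}{W^2}+\frac{c_f^2}{K}\sum_I\frac1{|I|}\int_Ig^2 .$$

The true pair lies in the closed convex set $\mathcal W=\{\|\boldsymbol\theta\|_2\le W,\ 1/l_f\le g\le1/c_f\}$. Given an estimate $\hat{\mathbf w}=(\hat{\boldsymbol\theta},\hat g)\in\mathcal W$ and a point $\mathbf x$, define the prediction $u\in[-U,U]$ and the feature $\boldsymbol\phi\in\mathcal H$ by

$$\int_0^u\hat g=\hat{\boldsymbol\theta}^\top\mathbf y,\qquad \langle(\boldsymbol\theta',g'),\boldsymbol\phi\rangle=\boldsymbol\theta'^\top\mathbf y-\int_0^ug'\quad\text{for all }(\boldsymbol\theta',g')\in\mathcal H. \tag{2}$$

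In particular $\langle\hat{\mathbf w},\boldsymbol\phi\rangle=0$. Set $\chi=\kappa$ and $G=8(d+1)\log N+1300\kappa^2K^2$.

*Known $f$.* Drop the component $g$. Take $u=f(\hat{\boldsymbol\theta}^\top\mathbf y)$ and $\langle\boldsymbol\theta',\boldsymbol\phi\rangle=\boldsymbol\theta'^\top\mathbf y$. Set $\chi=1$ and $G=8(d+1)\log N$.

In both cases, put

$$\beta^2=\bar R^2\big(4G+8\log(2mN/\delta)\big),\qquad\lambda=\beta^2/4 .$$

---

**Algorithm 1** Confidence set for one constraint

**Input:** Confidence level $\delta$ and a stream of pairs $(\mathbf x,r)$.

**Procedure:** At the start of each epoch, set $V=\lambda\,\mathrm{Id}$, $\hat{\boldsymbol\theta}=\mathbf 0$ and $\hat g\equiv1/c_f$. For each of the $N$ inputs of the epoch:

1) Compute $u$, $\boldsymbol\phi$ and $s=\|\boldsymbol\phi\|_{V^{-1}}$.

2) If $f$ is unknown and $\max\{|u|,\varepsilon\}\ge2l_f\beta s$, set $\omega=0$. Otherwise set $\omega=\min\{1,1/(4\kappa s^2)\}$.

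3) Replace $V$ by $V+\omega\,\boldsymbol\phi\otimes\boldsymbol\phi$.

4) Replace $\hat{\mathbf w}$ by the $V$-norm projection onto $\mathcal W$ of $\hat{\mathbf w}+\omega c_f^{-1}(r-u)V^{-1}\boldsymbol\phi$.

**Output (before each input):** The set $\Theta$ of $\boldsymbol\theta$-components of $\{\mathbf w'\in\mathcal W:\|\mathbf w'-\hat{\mathbf w}\|_V\le\beta\}$.

---

Step 4 is the online Newton step (Hazan et al., 2007), which Jun et al. (2017) used for known links. Step 2 combines a selective-sampling rule (Dekel et al., 2012) with uncertainty weights similar to those of He et al. (2022). Fitting a monotone link together with its index goes back to Kalai and Sastry (2009) in learning theory, and working with the inverse link is classical in transformation models (Horowitz, 1996). The analysis rests on the interplay of the dyadic norm with Step 2, shown in Lemma 4.

A compact convex set $\Theta$ and a point $\mathbf x$ give an interval $\mathcal I=\{\boldsymbol\theta^\top\mathbf y:\boldsymbol\theta\in\Theta\}$. Call $\mathcal I$ *resolved* if

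$$0\notin\mathcal I\quad\text{and}\quad\max_{z\in\mathcal I}|z|\le3\chi\min_{z\in\mathcal I}|z|.$$

The *ambiguity* at $\mathbf x$ is $0$ if $\mathcal I$ is resolved, and $\max_{z\in\mathcal I}|z|$ otherwise. Shrinking $\Theta$ cannot increase the ambiguity.

Algorithm 2 first looks for the point that could be safest. If some interval there is unresolved, it *probes* that point. Otherwise the point is certified, and the algorithm *retreats* toward it from an optimistic solution.

---

**Algorithm 2** LP with unobserved constraints via probe and retreat (LPUC-PR)

**Input:** Cost vector $\mathbf c$, decision sets $\mathcal S_t$, confidence level $\delta$.

**Procedure:** Keep two banks, each with one copy of Algorithm 1 per constraint. In round $t$:

1) Let $\Theta_i$ be the intersection of the two sets reported for constraint $i$. Let $[\underline z_i(\mathbf x),\overline z_i(\mathbf x)]$ be its interval at $\mathbf x$.

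2) Find $\mathbf x^0\in\arg\min_{\mathbf x\in\mathcal S_t}\max_i\underline z_i(\mathbf x)$.

3) *Probe.* If some interval at $\mathbf x^0$ is unresolved, play $\mathbf x(t)=\mathbf x^0$.

4) *Retreat.* Otherwise, let $\mathbf x^+$ minimize $\mathbf c^\top\mathbf x$ over $\{\mathbf x\in\mathcal S_t:\max_i\underline z_i(\mathbf x)\le0\}$. Play $\mathbf x(t)=(1-\mu)\mathbf x^++\mu\mathbf x^0$, where $\mu\in[0,1]$ is the least value with $\max_i\overline z_i(\mathbf x(t))\le0$.

5) Feed each pair $(\mathbf x(t),r_i(t))$ to the first bank. In a probe round, feed it to the second bank as well.

If a step has no solution, play any point of $\mathcal S_t$. Under single-reading feedback, read and feed only a constraint of largest ambiguity at $\mathbf x(t)$.

---

Step 2 is the optimistic max–min rule of Gangrade et al. (2024b). Step 4 follows Hutchinson et al. (2024), who scale an optimistic point toward a *given* safe action. The second bank sees only probe rounds, which keeps $T$ out of the violation bound. As in the algorithm of Yang et al., the optimistic programs are non-convex, and we make no claim about running time.

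## 4. Performance Guarantees

Define

$$\Lambda_n=\log\max\{n,N_0\},\qquad n_*=N_0\,md\kappa\,(1+\bar R/\gamma)\log(3/\delta),\qquad \tau=\min\{T,n_*\}.$$

The number $n_*$ does not depend on $T$, so every quantity indexed by $\tau$ stays bounded as $T\to\infty$.

**Theorem 1** *Suppose Assumptions 1–4 hold, $f$ is known and $0<\delta<1$. Let $\Gamma_n=d\Lambda_n$ and $E_n=\bar R^2\Gamma_n(\Gamma_n+\log(m/\delta))$. With probability at least $1-\delta$, Algorithm 2 satisfies, for all $T$,*

$$\mathrm{Regret}(T)\le CD\Big(\kappa\Gamma_T+\frac{\sqrt{TE_T}}\gamma\Big),$$

$$\mathrm{Violation}(T)\le Cm\Big(\kappa Z\Gamma_\tau+\min\Big\{\frac{E_\tau}\gamma,\sqrt{TE_\tau}\Big\}\Big).\tag{3}$$

**Theorem 2** *Suppose Assumptions 1–4 hold, $f$ is unknown and $0<\delta<1$. Let $\Gamma_n=d\Lambda_n+\kappa^2\Lambda_n^2$ and $E_n=\kappa^2\bar R^2\Gamma_n(\Gamma_n+\log(m/\delta))$. With probability at least $1-\delta$, Algorithm 2 satisfies, for all $T$,*

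$$\mathrm{Regret}(T)\le C\kappa D\Big(m\Gamma_T+\frac{\sqrt{mTE_T}}\gamma\Big),$$

*and (3) holds with these $\Gamma_n$ and $E_n$. Under single-reading feedback, the regret bound is unchanged and the violation bound is multiplied by $m$.*

Theorem 1 keeps the regret rate of Yang et al. and replaces their $\sqrt T\log T$ violation by a constant. The second entry of the minimum in (3) recovers their violation rate however small $\gamma$ is. Where their regret bound has an unspecified constant, ours has the explicit factor $1/\gamma$. Our additive start-up terms exceed theirs by a factor of order $\kappa\Lambda_T$ at most. Theorem 2 removes the knowledge of $f$, and its proof also allows each constraint to have its own feedback function. In both theorems, the proof bounds the *number* of infeasible rounds independently of $T$.

**Theorem 3** *For every policy and each statement below, there is an instance that satisfies Assumptions 1–4 with $R=2$ and $L,D\le2$, has decision sets fixed in advance, and makes the statement true. In (a)–(c), $f(z)=z$ is known, $W=1$, and $\gamma\in(0,1/5]$ is arbitrary.*

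*(a) $\mathbb E\,\mathrm{Violation}(T)\ge\frac m2\min\{\gamma T,\ d^2/(256\gamma)\}$.*

*(b) If $d\ge2$ and $T\ge d^2$, then $\gamma\,\mathbb E\,\mathrm{Regret}(T)+\frac1m\mathbb E\,\mathrm{Violation}(T)\ge\frac3{32}(d-1)\sqrt T$.*

*(c) Under single-reading feedback, if $d\ge4$ and $T\ge d^2m^5$, then $\gamma\,\mathbb E\,\mathrm{Regret}(T)+\mathbb E\,\mathrm{Violation}(T)\ge\frac1{64}(d-3)\sqrt{mT}$.*

*(d) Let all $m$ entries be observed through one unknown, continuously differentiable $f$, with $c_f=\frac12$, $l_f=\frac32$, $\gamma=\frac12$ and $W=2\sqrt d$. If $d\ge3$ and $T\ge C(md)^{13}$, then $\mathbb E\,\mathrm{Regret}(T)\ge\sqrt{dmT}/C$.*

Taking $\delta=1/T$ turns our upper bounds into bounds in expectation. For constant $\kappa$ and large $T$, we obtain the following up to logarithmic factors.

- By (a), the violation $md^2/\gamma$ is optimal, whether or not $f$ is known.
- By (b), the regret of Theorem 1 is optimal among policies with violation $o(\sqrt T)$.
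- By (c), the regret of Theorem 2 is optimal among such policies in $d$, $m$, $T$ and $\gamma$ jointly, under single-reading feedback.
- By (d), the factor $\sqrt m$ is needed even with full feedback and no limit on violation. Theorem 1 has no such factor, so an unknown $f$ makes the problem polynomially harder when $m\gg d$.

Parts (a)–(c) use the standard hypercube argument for linear bandits (cf. Dani et al., 2008). Part (d) uses a different construction, in which $f$ hides each constraint until it becomes active. The instances in (c) and (d) use decision sets with empty interior, which Assumption 1 permits.

One gap remains. With full feedback and unknown $f$, our lower and upper bounds are $\sqrt{d(d+m)T}$ and $d\sqrt{mT}$. They differ by a factor of order $\sqrt{\min\{d,m\}}$, and we do not know the exact joint rate.

## References

S. Amani, M. Alizadeh, and C. Thrampoulidis. Linear stochastic bandits under safety constraints. In *NeurIPS*, 2019.

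S. Arya and C. S. Ong. Elicitation and decision geometry in single-index bandits. arXiv:2609.35622, 2026.

V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. In *COLT*, 2008.

O. Dekel, C. Gentile, and K. Sridharan. Selective sampling and active learning from single and multiple teachers. *Journal of Machine Learning Research*, 13, 2012.

D. Dey, S. Bhore, and A. Ghosh. Optimal regret for single index bandits. arXiv:2605.09454, 2026.

A. Gangrade, T. Chen, and V. Saligrama. Safe linear bandits over unknown polytopes. In *COLT*, 2024a.

A. Gangrade, A. Gopalan, V. Saligrama, and C. Scott. Testing the feasibility of linear programs with bandit feedback. arXiv:2406.15648, 2024b.

A. Gangrade and V. Saligrama. Constrained linear Thompson sampling. arXiv:2503.02043, 2025.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

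J. He, D. Zhou, T. Zhang, and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. In *NeurIPS*, 2022.

J. L. Horowitz. Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica*, 64, 1996.

S. Hutchinson, B. Turan, and M. Alizadeh. Directional optimism for safe linear bandits. In *AISTATS*, 2024.

K.-S. Jun, A. Bhargava, R. Nowak, and R. Willett. Scalable generalized linear bandits: Online computation and hashing. In *NIPS*, 2017.

A. T. Kalai and R. Sastry. The Isotron algorithm: High-dimensional isotonic regression. In *COLT*, 2009.

Y. Kang, M. Liu, B. Yi, J. Lyu, Z. Zhang, D. Zhou, and Y. Li. Single index bandits: Generalized linear contextual bandits with unknown reward functions. In *ICLR*, 2026.

A. Pacchiano, M. Ghavamzadeh, and P. Bartlett. Contextual bandits with stage-wise constraints. arXiv:2401.08016, 2024.

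F. E. Stradi, M. Castiglioni, A. Marchesi, and N. Gatti. Learning adversarial MDPs with stochastic hard constraints. arXiv:2403.03672, 2024.

W. Yang, S. Mannor, and H. Xu. Online linear programming with unobserved constraints. Manuscript, n.d.

## Appendix A. Proofs of Theorems 1 and 2

### A.1 The confidence sets

Lemmas 4 and 5 concern one epoch, of length $N$, of one copy of Algorithm 1. A subscript $t$ refers to the $t$-th input of the epoch. Write $\bar u_t=\max\{|u_t|,\varepsilon\}$.

**Lemma 4** *For any inputs, and at any point of the epoch, $P:=\sum_t\omega_ts_t^2\le G$.*

*Proof.* Let $\Phi=\lambda^{-1}\sum_t\omega_t\boldsymbol\phi_t\otimes\boldsymbol\phi_t$, an operator of finite rank. The matrix determinant lemma gives $\det(\mathrm{Id}+\Phi)=\prod_t(1+\omega_ts_t^2)$. Since $\omega_ts_t^2\le1/4$, we have $P\le2\log\det(\mathrm{Id}+\Phi)$. By Hadamard's inequality, for any orthonormal basis $\{\mathbf e\}$ of $\mathcal H$,

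$$P\le2\sum_{\mathbf e}\log\Big(1+\lambda^{-1}\sum_t\omega_t\langle\boldsymbol\phi_t,\mathbf e\rangle^2\Big).\tag{4}$$

For the $\boldsymbol\theta$-component, use the $d+1$ coordinate vectors scaled by $W$. Since $\lambda\ge\bar R^2$, each contributes at most $\log(1+NZ^2/\bar R^2)\le2\log N$ to the sum. This proves the lemma for known $f$.

For the $g$-component, let $p_I:I\to[0,1]$ be the affine bijection that vanishes at the end of $I$ nearest to $0$. Put $\psi_{I,0}=\mathbf 1_I$ and $\psi_{I,j}=\sqrt2\cos(\pi jp_I)\mathbf 1_I$ for $j\ge1$. The vectors $\mathbf e_{I,j}=(\mathbf 0,\sqrt K\psi_{I,j}/c_f)$ complete the orthonormal basis. Direct integration gives

$$\Big|\int_0^{u_t}\psi_{I,j}\Big|\le\frac{|I|}{j+1},$$

and the integral vanishes unless $I$ overlaps the segment between $0$ and $u_t$. The overlapping cells have length at most $\bar u_t$ each, and total length at most $2\bar u_t$. Therefore

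$$\sum_I\langle\boldsymbol\phi_t,\mathbf e_{I,j}\rangle^2\le\frac{2K\bar u_t^2}{c_f^2(j+1)^2}.$$

By Step 2, $\omega_t>0$ implies $\bar u_t<2l_f\beta s_t$. Hence $\sum_t\omega_t\bar u_t^2\le4l_f^2\beta^2P=16l_f^2\lambda P$. Applying concavity of the logarithm over the $K$ cells, the vectors $\mathbf e_{I,j}$ contribute at most

$$K\sum_{j\ge0}\log\Big(1+\frac{32\kappa^2P}{(j+1)^2}\Big)\le K\int_0^\infty\log\Big(1+\frac{32\kappa^2P}{v^2}\Big)dv=\pi\kappa K\sqrt{32P}.$$

Thus (4) gives $P\le a+b\sqrt P$, with $a=4(d+1)\log N$ and $b^2=128\pi^2\kappa^2K^2$. It follows that $P\le2a+b^2\le G$. ∎

**Lemma 5** *With probability at least $1-\delta/(2mN)$, the true parameter $\mathbf w$ satisfies $\|\hat{\mathbf w}-\mathbf w\|_V\le\beta$ throughout the epoch.*

*Proof.* Consider one input and drop its subscript. Let $\Delta=\langle\mathbf w-\hat{\mathbf w},\boldsymbol\phi\rangle$. Whether or not $f$ is known, $\Delta=\boldsymbol\theta^\top\mathbf y-f^{-1}(u)$. By Assumption 2,

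$$(r-u)/c_f=\alpha\Delta+\zeta,\qquad \alpha\in[1,\kappa],\quad \zeta=\xi/c_f\in[-\bar R,\bar R].$$

Projection onto $\mathcal W$ does not increase the distance to $\mathbf w$, and Step 3 does not increase $\|\boldsymbol\phi\|_{V^{-1}}$. Expanding the square, $\|\hat{\mathbf w}-\mathbf w\|_V^2$ increases by at most

$$\omega\Delta^2-2\omega\Delta(\alpha\Delta+\zeta)+\omega^2s^2(\alpha\Delta+\zeta)^2.$$

Since $\omega\le1$ and $\omega s^2\le1/(4\kappa)$, the last term is at most $\frac12\omega\alpha\Delta^2+2\bar R^2\omega s^2$. Since $\alpha\ge1$, the increase is at most

$$X+2\bar R^2\omega s^2,\qquad\text{where } X=-\tfrac12\omega\Delta^2-2\omega\Delta\zeta .$$

The quantities $\omega$ and $\Delta$ are determined before the noise is drawn. So is the decision to feed this round to this copy in this epoch. Hoeffding's lemma and $\omega^2\le\omega$ then show that $\exp(\sum_tX_t/(4\bar R^2))$ is a supermartingale. By Ville's inequality, with the stated probability all partial sums of the $X_t$ are at most $4\bar R^2\log(2mN/\delta)$.

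Initially $\|\hat{\mathbf w}-\mathbf w\|_V^2\le2\lambda$. By Lemma 4, throughout the epoch,

$$\|\hat{\mathbf w}-\mathbf w\|_V^2\le2\lambda+2\bar R^2G+4\bar R^2\log(2mN/\delta)=\beta^2 .\qquad∎$$

Call an input *heavy* if $0<\omega<1$. The ambiguity of an input is the ambiguity at its point $\mathbf x$ of the set reported just before it.

**Lemma 6** *Among the first $n$ inputs of a copy of Algorithm 1, at most $C\kappa\Gamma_n$ are heavy. The squared ambiguities of the others sum to at most $CE_n$. If $f$ is known and $m$ copies receive the same points, both claims hold with a common set of heavy inputs and with the maximum of the $m$ ambiguities.*

*Proof.* Fix an epoch. A heavy input has $\omega s^2=1/(4\kappa)$, so Lemma 4 allows at most $4\kappa G$ of them.

Suppose $f$ is known. The interval $\mathcal I$ has length at most $2\beta s$. If it is unresolved, then $\max_{\mathcal I}|z|$ is at most $3/2$ times its length. The ambiguity is therefore at most $3\beta s$. Non-heavy inputs have $\omega=1$, so their squared ambiguities sum to at most $9\beta^2G$. The values $s$ and $\omega$ depend only on the points, which gives the last claim.

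Suppose $f$ is unknown. By (2), every $(\boldsymbol\theta',g')$ in the confidence set satisfies

$$\Big|\boldsymbol\theta'^\top\mathbf y-\int_0^ug'\Big|\le\beta s .$$

The integral has the sign of $u$, and its absolute value lies in $[|u|/l_f,|u|/c_f]$. There are three cases.

- If $\omega=0$ and $|u|\ge\varepsilon$, then $\beta s\le|u|/(2l_f)$. Every element of $\mathcal I$ has the sign of $u$ and absolute value in $[|u|/(2l_f),\,3|u|/(2c_f)]$. The interval is resolved.
- If $\omega=0$ and $|u|<\varepsilon$, the ambiguity is at most $3\varepsilon/(2c_f)$. Over $N$ inputs these squares sum to at most $9\bar R^2/4$.
- If $\omega=1$, then $|u|<2l_f\beta s$, so the ambiguity is at most $(2\kappa+1)\beta s\le3\kappa\beta s$. These squares sum to at most $9\kappa^2\beta^2G$.

Finally, $\log N$ doubles from one epoch to the next, and it is at most $2\Lambda_n$ in the epoch containing input $n$. The sums over epochs are therefore geometric, and the stated bounds follow. ∎

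### A.2 Regret and violation

There are $2m$ copies, and the reciprocals of the epoch lengths sum to less than one. By Lemma 5, with probability at least $1-\delta$ we have $\boldsymbol\theta_i\in\Theta_i$ for all $i$ and all rounds. We work on this event. Let $A_i(t)$ be the ambiguity of $\Theta_i$ at $\mathbf x(t)$, and let $A(t)=\max_iA_i(t)$.

**Lemma 7** *Every step of Algorithm 2 has a solution, and the following hold.*

*(i) In every round, $|\mathbf c^\top\mathbf x(t)-\mathbf c^\top\mathbf x^*(t)|\le3\chi DA(t)/\gamma$.*

*(ii) In a retreat round, $\mathbf x(t)$ is feasible.*

*(iii) In a probe round, $A(t)\ge\gamma$ and $[z_i(\mathbf x(t))]_+\le\min\{A_i(t),A_i(t)^2/\gamma\}$ for every $i$.*

*Proof.* The functions $\underline z_i$ and $\overline z_i$ are continuous, and $\underline z_i\le z_i\le\overline z_i$. Assumption 4 and Step 2 give

$$\underline z_i(\mathbf x^0)\le-\gamma\qquad\text{for all }i.\tag{5}$$

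Consider a probe round. By (5), every unresolved constraint has $A_i(t)\ge\gamma$. Thus $A(t)\ge\gamma$, and (i) follows because the regret of a round is at most $D$. If $z_i(\mathbf x^0)>0$, then by (5) the $i$-th interval contains $0$. It is then unresolved, and $A_i(t)\ge\max\{\gamma,z_i(\mathbf x^0)\}$. This proves (iii).

Consider a retreat round. All intervals at $\mathbf x^0$ are resolved, so (5) gives $\overline z_i(\mathbf x^0)\le-\gamma/(3\chi)$ for all $i$. Hence $\mu$ exists and $\mathbf x(t)$ is feasible, which is (ii). The point $\mathbf x^*(t)$ is admissible in the program defining $\mathbf x^+$, so

$$0\le\mathbf c^\top\mathbf x(t)-\mathbf c^\top\mathbf x^*(t)\le\mathbf c^\top(\mathbf x(t)-\mathbf x^+)\le\mu D .$$

If $\mu=0$, we are done. Otherwise, minimality of $\mu$ and continuity give an index $i$ with $\overline z_i(\mathbf x(t))=0$. That interval is unresolved. Choose $\boldsymbol\theta'\in\Theta_i$ with $\boldsymbol\theta'^\top\mathbf y^+\le0$, where $\mathbf y^+=(\mathbf x^+,-1)$. Then

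$$\boldsymbol\theta'^\top\mathbf y(t)\le\mu\,\overline z_i(\mathbf x^0)\le-\mu\gamma/(3\chi).$$

Thus $A(t)\ge\mu\gamma/(3\chi)$, which proves (i). ∎

*Proof of Theorems 1 and 2.* Put $M=1$ in Theorem 1 and $M=m$ in Theorem 2. The ambiguity of $\Theta_i$ is at most that of the set reported by either bank. Lemma 6 therefore gives the following for each bank.

> (∗) Among the first $n$ rounds fed to the bank, at most $CM\kappa\Gamma_n$ contain a heavy input. Over the other rounds, $\sum A(t)^2\le CME_n$.

For $M=m$, this follows by summing over the $m$ copies. It also holds under single-reading feedback, because the constraint that is read attains $A(t)$.

*Regret.* Apply (∗) to the first bank with $n=T$. Bound the regret of each round with a heavy input by $D$. For the other rounds, use Lemma 7(i) and the Cauchy–Schwarz inequality. This gives

$$\mathrm{Regret}(T)\le CMD\kappa\Gamma_T+\frac{C\chi D}\gamma\sqrt{MTE_T},$$

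which is the claimed bound in both theorems.

*Number of probes.* Let $n$ be the number of probe rounds up to time $T$. Applying (∗) to the second bank, and using Lemma 7(iii),

$$n\le CM\big(\kappa\Gamma_n+E_n/\gamma^2\big)\le Cn_*^6\Lambda_n^4 .$$

Since $\log^4n\le C\sqrt n$, we obtain $n\le Cn_*^{12}$. We also have $n\le T$. Hence $\Lambda_n\le C\Lambda_\tau$, and so $\Gamma_n\le C\Gamma_\tau$ and $E_n\le CE_\tau$.

*Violation.* By Lemma 7(ii), only probe rounds contribute. Fix $i$ and apply Lemma 6 to the $i$-th copy in the second bank. Its heavy inputs contribute at most $C\kappa Z\Gamma_\tau$. By Lemma 7(iii), the others contribute at most

$$\min\Big\{\frac1\gamma\sum A_i(t)^2,\ \sum A_i(t)\Big\}\le C\min\Big\{\frac{E_\tau}\gamma,\sqrt{TE_\tau}\Big\}.$$

Summing over $i$ gives (3). Under single-reading feedback, bound $A_i(t)$ by $A(t)$ and use (∗) for the second bank in place of Lemma 6. This loses at most a factor $m$. ∎

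## Appendix B. Proof of Theorem 3

All readings take values $\pm1$ and have means in $[-0.7,0.7]$, so Assumption 3 holds with $R=2$. For two such readings with means $\nu$ and $\nu'$,

$$\mathrm{KL}\le\frac{(\nu-\nu')^2}{1-\nu'^2}\le2(\nu-\nu')^2.\tag{6}$$

In each part we average over a finite family of instances. Some member of the family then attains the average.

### B.1 Parts (a)–(c)

Let $\mathcal V_k=[-1/\sqrt k,1/\sqrt k]^k$. For $\boldsymbol\sigma\in\{\pm1\}^k$ and $\mathbf v\in\mathcal V_k$, let $h_{\boldsymbol\sigma}(\mathbf v)=\boldsymbol\sigma^\top\mathbf v/\sqrt k\in[-1,1]$.

**Lemma 8** *Let $\boldsymbol\sigma$ be uniform and independent of the rest of the instance. Suppose it affects only readings whose mean is $-\eta h_{\boldsymbol\sigma}(\mathbf v)$ plus a term free of $\boldsymbol\sigma$, where $\mathbf v\in\mathcal V_k$ is part of the point played. If the expected number of such readings before round $t$ is at most $k^2/(64\eta^2)$, then $\mathbb E\,h_{\boldsymbol\sigma}(\mathbf v(t))\le1/4$.*

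*Proof.* Flipping $\sigma_l$ changes each such mean by at most $2\eta/k$. By (6) and the chain rule, the divergence between the two laws of the history is at most $8\eta^2/k^2$ times the expected number of these readings. By the inequalities of Pinsker and Jensen, the total variation distance, averaged over instances, is at most $1/4$. Since $|\sqrt k\,v_l(t)|\le1$, this gives $\mathbb E[\sigma_l\sqrt k\,v_l(t)]\le1/4$. Average over $l$. ∎

In (a) and (b), the $m$ constraints are identical and return the same reading, so each round counts as one reading.

*(a)* Take $\mathcal S_t=\mathcal V_d$, cost $x_1$, and $z(\mathbf x)=\gamma-2\gamma h_{\boldsymbol\sigma}(\mathbf x)$. The margin is $\gamma$. By Lemma 8 with $\eta=2\gamma$, we have $\mathbb E\,z(\mathbf x(t))\ge\gamma/2$ whenever $t-1\le d^2/(256\gamma^2)$. Sum over these rounds and over the $m$ constraints.

*(b)* Let $k=d-1$ and $\mathbf x=(\mathbf v,s)\in\mathcal V_k\times[-1,1]$, with cost $s$. Take

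$$z=\eta-\eta h_{\boldsymbol\sigma}(\mathbf v)-\gamma s,\qquad\eta=k/(8\sqrt T)\le1/8.$$

The optimal value is $0$ and the margin is $\gamma$. Moreover,

$$\gamma|s|+[z]_+\ge\eta\big(1-h_{\boldsymbol\sigma}(\mathbf v)\big).\tag{7}$$

By Lemma 8, the right side has expectation at least $3\eta/4$ in every round. Summing over the $T$ rounds gives the claim.

*(c)* Let $k=d-3$, $\eta=k\sqrt{m/T}/12$ and $\mathbf x=(\mathbf v,s,p_1,p_2)$, with cost $s$. Split time into $m$ phases of at least $\lfloor T/m\rfloor$ rounds each. In phase $j$, take $\mathcal S_t=\mathcal V_k\times[-1,1]\times\{(j/m,j^2/m^2)\}$. With independent uniform $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_m$, let

$$z_i=\eta-\eta h_{\boldsymbol\sigma_i}(\mathbf v)-\gamma s-\tfrac14\big(i^2/m^2-2ip_1/m+p_2\big).$$

In phase $j$ the last term equals $-(i-j)^2/(4m^2)$. The condition on $T$ gives $2\eta\le1/(4m^2)$, so $z_i\le-\gamma s$ for $i\ne j$. Hence the optimal value is $0$, the margin is $\gamma$, and (7) holds for constraint $j$.

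There are $T$ readings in total. At least $m/2$ constraints are therefore read at most $2T/m\le k^2/(64\eta^2)$ times in expectation. Applying Lemma 8 in their phases gives the lower bound

$$\frac m2\cdot\frac T{2m}\cdot\frac{3\eta}4=\frac{k\sqrt{mT}}{64}.$$

### B.2 Part (d)

*The programs.* Let $p=\lfloor d/3\rfloor$, and split the first $3p$ coordinates into $p$ blocks of three. Assign the first $mp$ primes bijectively to the pairs $(i,k)\in[m]\times[p]$, and call them $\pi_{ik}$. Put

$$Q=m^2\max_{i,k}\pi_{ik},\qquad q_{ijk}=\frac{\pi_{ik}(i-j)^2}{Q}\in\Big[0,1-\frac1Q\Big],\qquad n=\Big\lfloor\frac T{mp}\Big\rfloor,\qquad\eta=\frac1{20\sqrt n}.$$

Chebyshev's bound on primes gives $Q\le Cm^2(mp)^2$. The condition on $T$ therefore ensures $\sqrt n\ge2Qm^2p$. In particular, $\eta\le1/(32Q)$.

Let $\mathbf v_{jk}$ equal $(1,j/m,j^2/m^2)$ in block $k$ and zero elsewhere. For $\boldsymbol\sigma\in\{\pm1\}^{m\times p}$, let $b_i=1/2$, and let block $k$ of $\mathbf a_i$ be

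$$\frac1{1+\eta\sigma_{ik}}\Big(1-\frac{\pi_{ik}i^2}Q,\ \frac{2\pi_{ik}im}Q,\ -\frac{\pi_{ik}m^2}Q\Big).$$

Any remaining coordinates are zero. The cost vector is $-1$ on the first coordinate of each block and zero elsewhere.

Each pair $(j,k)$ receives a phase of $n$ rounds, with $\mathcal S_t=\{s\mathbf v_{jk}:0\le s\le1\}$. Leftover rounds come last and have $\mathcal S_t=\{\mathbf 0\}$. In phase $(j,k)$ the cost is $-s$, and

$$z_i=\frac{s(1-q_{ijk})}{1+\eta\sigma_{ik}}-\frac12 .$$

The origin has margin $1/2$. For $i\ne j$ we have $q_{ijk}\ge1/Q$, and $(1-\eta)(1+1/Q)\ge1+\eta$. Hence constraint $j$ is the binding one, and the optimum is $s^*=(1+\eta\sigma_{jk})/2$.

*The feedback function.* Let $B_{ik}=\{-q_{ijk}/2:j\ne i\}$. These sets consist of nonzero multiples of $1/(2Q)$ in $(-1/2,0)$. They are pairwise disjoint, because the ratio of two distinct primes is not the square of a rational number.

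Choose continuously differentiable functions $\psi_{ik}:\mathbb R\to[0,1]$ with $|\psi_{ik}'|\le16Q$. We require $\psi_{ik}=1$ within distance $1/(8Q)$ of $B_{ik}$, and $\psi_{ik}=0$ at distance at least $1/(4Q)$ from it. Their supports lie in $[-1/2,-1/(4Q)]$ and have disjoint interiors. Define

$$f_{\boldsymbol\sigma}(z)=z+\eta\big(z+\tfrac12\big)\sum_{i,k}\sigma_{ik}\psi_{ik}(z).$$

Then $f_{\boldsymbol\sigma}(0)=0$ and $|f_{\boldsymbol\sigma}'-1|\le\eta(1+8Q)\le1/2$. The $m$ readings in a round are drawn independently.

*What the learner sees.* Call a round of a phase *near* if $|s-1/2|\le1/(16Q)$, and *far* otherwise. A far round has regret at least $1/(16Q)-\eta/2\ge1/(32Q)$.

In a near round of phase $(j,k)$, every $i$ satisfies

$$\big|z_i+q_{ijk}/2\big|\le\frac1{16Q}+2\eta\le\frac1{8Q}.$$

For $i\ne j$, it follows that

$$f_{\boldsymbol\sigma}(z_i)=(z_i+\tfrac12)(1+\eta\sigma_{ik})-\tfrac12=s(1-q_{ijk})-\tfrac12,$$

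which does not depend on $\boldsymbol\sigma$. For $i=j$, we have $f_{\boldsymbol\sigma}(z_j)=z_j$, which depends on $\boldsymbol\sigma$ only through $\sigma_{jk}$.

In any round, flipping one sign changes $z_i$ by at most $2\eta/(1-\eta^2)$ and changes $f_{\boldsymbol\sigma}$ pointwise by at most $\eta$. Each mean therefore changes by at most $5\eta$. Let $F$ be the number of far rounds, and let $\boldsymbol\sigma'$ be $\boldsymbol\sigma$ with $\sigma_{jk}$ flipped. By (6) and the chain rule,

$$\mathrm{KL}(\mathbb P_{\boldsymbol\sigma},\mathbb P_{\boldsymbol\sigma'})\le50\eta^2\big(n+m\,\mathbb E_{\boldsymbol\sigma}F\big).$$

*Conclusion.* If $\mathbb E_{\boldsymbol\sigma}F>n/m$ for some $\boldsymbol\sigma$, then that instance has expected regret at least $n/(32Qm)\ge mp\sqrt n/80$.

Otherwise, all these divergences are at most $1/4$, and all the corresponding total variation distances are at most $1/2$. In phase $(j,k)$, the optima under $\boldsymbol\sigma$ and $\boldsymbol\sigma'$ differ by $\eta$. In each round of that phase, the two expected regrets therefore sum to at least $\eta/2$. Averaging over $\boldsymbol\sigma$ and summing over all phases gives expected regret at least $mpn\eta/4=mp\sqrt n/80$.

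Since $n\ge T/(2mp)$ and $p\ge d/5$, in both cases the expected regret is at least $\sqrt{dmT}/C$. ∎
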